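# Optimal Noise for Certified Top-$k$ Robustness via Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify that a label stays among the top-$k$ predictions under adversarial perturbations. Jia et al. (2020) found the tight $\ell_2$ radius for Gaussian noise and asked about other norms and other noise. At a fixed confidence, their radius grows like $\sigma\sqrt{2\ln k}$. We determine how much faster it can grow under the same noise budget. For every $\ell_q$ norm, we find the optimal radius, including its leading constant, over all noise distributions and all rules for choosing the $k$ labels. Gaussian noise is asymptotically optimal when $q\ge2$. When $q<2$, the optimum is $(1+o(1))\,\sigma(\ln k/\kappa_q)^{1/q}$, where $\kappa_q$ is the value of a convex program over distributions on the real line. For $\ell_1$, the optimum strictly exceeds what Laplace noise gives. For an arbitrary norm, we show that the largest gain over Gaussian noise in high dimension equals, up to constants, a volume ratio of quotients of dimension at most about $\ln k$. This gain is always $O(\sqrt{\ln k})$, and it is bounded exactly when the dual norm has weak cotype 2.

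## 1 Introduction

A small, carefully chosen perturbation can change the output of a classifier (Szegedy et al., 2014). *Randomized smoothing* (Lecuyer et al., 2019; Cohen et al., 2019) is a certified defense against such perturbations. It runs a base classifier $f$ on noisy copies of the input and lets the outputs vote.

Many systems return several labels. Jia et al. (2020) therefore studied the smoothed classifier that returns the $k$ labels with the most votes. Suppose the noise is $\mathcal N(0,\sigma^2I)$ and all we know is that a label has probability at least $p$. Their certificate then keeps this label in the list within $\ell_2$ radius $\sigma\rho_k$, where

$$\rho_k=\Phi^{-1}(p)+\Phi^{-1}\Big(\frac{k}{k+1}\Big)=(1+o(1))\sqrt{2\ln k}\tag{1}$$

and $\Phi$ is the standard Gaussian distribution function. They proved that their certificate is tight for this noise and this voting rule. They left open what happens in other norms, such as $\ell_1$ and $\ell_\infty$, and which noise is best.

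For top-1 predictions at a fixed confidence, changing the noise improves the $\ell_q$ radius by at most a constant factor (Yang et al., 2020). We show that top-$k$ predictions behave differently. The best noise can beat Gaussian noise by a factor that grows with $k$, and the geometry of the norm determines this factor.

Our contributions are the following:

- **Certificate.** For $1\le q<2$, we construct i.i.d. noise whose certified $\ell_q$ radius grows like $(\ln k)^{1/q}$.
- **Optimality.** For every $q\in[1,\infty]$, we prove an impossibility result that matches the best certificate up to a factor $1+o(1)$. It allows correlated noise, input-dependent noise, and any rule for forming the list.
- **Arbitrary norms.** For every norm, we characterize the largest gain over Gaussian noise up to a constant factor.

## 2 Optimal Certified Radius in $\ell_q$ Norms

Let $f$ be a measurable base classifier on $\mathbb R^d$ with a finite set of more than $k$ labels. Given random noise $\epsilon$, we write $p_i(\mathbf x)=\Pr(f(\mathbf x+\epsilon)=i)$. The *voting rule* $g_k(\mathbf x)$ returns the $k$ labels with the largest $p_i(\mathbf x)$. A general *rule* $g$ returns $k$ labels and may depend on $f$ and $\mathbf x$ in any way.

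Fix a confidence $p\in(1/2,1)$ and a norm with unit ball $K$. A noise and a rule *certify radius $r$* if, for all $f$, $\mathbf x$ and $l$,

$$p_l(\mathbf x)\ge p\quad\Longrightarrow\quad l\in g(\mathbf x+\delta)\ \text{ for all }\|\delta\|<r.$$

Thus we take the worst case over the probabilities of the other labels, as the BinoCP certificate of Jia et al. (2020) does.

Scaling the noise scales the radius, so a comparison needs a budget. We call a noise *admissible* if

$$\Pr\big(\|\epsilon\|_2>\sigma\sqrt d\big)\le\beta,\qquad\text{where }\beta=(1-p)/2.\tag{2}$$

The noises we construct also satisfy $\mathbb E\|\epsilon\|_2^2\le\sigma^2d$. We compare three suprema of certified radii,

$$R_k^{\rm Gauss}(K)\le R_k^{\rm vote}(K)\le R_k(K).$$

The first is over admissible centered Gaussians of any nonsingular covariance, with voting. The second is over all admissible noises, with voting. The third is over all admissible noises and all rules.

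Let $\mathcal M$ be the set of distributions on $\mathbb R$ with second moment at most 1. For $\mu\in\mathcal M$, let $\mu_t$ be its shift by $t$. We write $D$ for the Kullback–Leibler divergence and define

$$\kappa_q=\inf_{\mu\in\mathcal M}\ \sup_{t\ne0}\frac{D(\mu_t\|\mu)}{|t|^q},\qquad 1\le q<2.\tag{3}$$

**Theorem 1 (Certified Radius for i.i.d. Noise).** *Let $1\le q\le2$. Suppose $\mu\in\mathcal M$ has density $e^{-V}$, where $V$ is $\Lambda$-Lipschitz, and $D(\mu_t\|\mu)\le\kappa|t|^q$ for all $t$. Let the coordinates of $\epsilon/\sigma$ be i.i.d. with law $\mu$. If $p_l(\mathbf x)\ge p$, then $l\in g_k(\mathbf x+\delta)$ whenever $u=\|\delta/\sigma\|_q^q$ satisfies*

$$\kappa u+2\Lambda\sqrt{u/p}<\ln\frac{p(k+1)}2.\tag{4}$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Optimal Certified Radius).** *Fix $p\in(1/2,1)$ and $q\in[1,\infty]$, and let $K$ be the unit ball of $\ell_q^d$. Suppose $k\to\infty$ and $\ln k=o(d)$. Then both $R_k^{\rm vote}(K)$ and $R_k(K)$ equal*

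$$(1+o(1))\,\sigma\cdot\begin{cases}(\ln k/\kappa_q)^{1/q},&1\le q<2,\\[2pt] d^{1/q-1/2}\sqrt{2\ln k},&2\le q\le\infty.\end{cases}$$

*The upper bound still holds if the law of the noise depends measurably on the input, provided (2) holds at every input.*

*Proof.* We sketch the upper bound for $q<2$; Appendix B has the full proof. It suffices to find $k+1$ inputs near a common point that receive different labels with confidence $p$. The difficulty is that the coordinates of the noise may be arbitrarily dependent. We use sparse perturbations with random supports. Given the noise vector, such a perturbation sees a sample from the empirical distribution of its coordinates. This distribution lies in $\mathcal M$ whenever the noise is within budget. A minimax argument applied to (3) gives one list of magnitudes and one test that work against all of $\mathcal M$. ∎

**Proposition 1.** *We have $0<\kappa_q<\infty$ for $1\le q<2$. Moreover, $0.66\le\kappa_1\le6/5$.*

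*Proof.* See Appendix C. ∎

These results have the following consequences.

- For $q\ge2$, the radius (1), converted by Hölder's inequality, is asymptotically optimal. In particular, an $\ell_\infty$ radius of order $\sigma$ requires $k=e^{\Omega(d)}$.
- For $q<2$, Gaussian smoothing loses a factor of order $(\ln k)^{1/q-1/2}$, even with the best covariance (see Lemma 4).
- For $q=1$, the optimal radius is at least $(5/6-o(1))\sigma\ln k$. Voting with Laplace noise of variance $\sigma^2$ gives only $(1/\sqrt2+o(1))\sigma\ln k$. Voting with uniform noise of variance $\sigma^2$ never exceeds $2\sqrt3\sigma$. Both limits are seen by perturbing one coordinate.
- To first order, nothing is gained by correlating the noise, adapting it to the input, or replacing the vote.

## 3 Optimal Gain in Arbitrary Norms

We now let $K$ be any symmetric convex body, and let $B$ denote the Euclidean unit ball. For a symmetric convex body $W\subset\mathbb R^m$, put

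$$\operatorname{vrad}(W)=\Big(\frac{\operatorname{vol}W}{\operatorname{vol}B}\Big)^{1/m},\qquad \operatorname{erad}(W)=\min\{|\det A|^{1/m}:W\subseteq AB\}.$$

The *outer volume ratio* $\operatorname{ovr}(W)=\operatorname{erad}(W)/\operatorname{vrad}(W)$ compares $W$ with the smallest ellipsoid containing it. By John's theorem, it lies in $[1,\sqrt m]$. Our geometric parameter is

$$\omega_n(K)=\sup\{\operatorname{ovr}(SK):\ S:\mathbb R^d\to\mathbb R^m\text{ linear and onto},\ 1\le m\le n\}.$$

We also need an analogue of the condition $\ln k=o(d)$. Let

$$\Gamma(K)=\min\{\|A\|_F:K\subseteq AB\},\qquad \operatorname{rad}(K)=\max_{\mathbf x\in K}\|\mathbf x\|_2,\qquad n_k=\lceil\ln(k+1)\rceil.$$

The ratio $\Gamma(K)^2/\operatorname{rad}(K)^2\in[1,d]$ is an effective dimension. It equals $d$ whenever the smallest ellipsoid containing $K$ is a ball, as for every $\ell_q$ norm. We call $(K,k)$ *high-dimensional* if this ratio is at least $4n_k$.

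**Theorem 3 (Optimal Gain over Gaussian Noise).** *There is a constant $C$, depending only on $p$, such that the following hold for every $d\ge4$, every symmetric convex body $K\subset\mathbb R^d$, and every $k\ge1$.*

*(a) If $(K,k)$ is high-dimensional, then*

$$R_k(K)\le C\,\omega_{n_k}(K)\,R_k^{\rm Gauss}(K).$$

*(b) There are an invertible linear map $T$ and a list size $k'\le k$ such that $(TK,k')$ is high-dimensional and*

$$R_{k'}^{\rm vote}(TK)\ge C^{-1}\omega_{n_k}(K)\,R_{k'}^{\rm Gauss}(TK).$$

*Proof.* See Appendix D. ∎

Replacing $K$ by $TK$ is the same as keeping the norm and measuring the noise by $\|T\epsilon\|_2$. We call this a choice of quadratic budget.

- The parameter $\omega_n$ is linearly invariant and nondecreasing in $n$, so (a) and (b) match. Over all quadratic budgets and list sizes up to $k$, the largest high-dimensional gain over Gaussian noise is $\Theta(\omega_{n_k}(K))$.
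- For $k=1$ we have $\omega_{n_k}=1$. Top-1 predictions therefore gain at most a constant in every norm.
- Since $\omega_n\le\sqrt n$, the gain is $O(\sqrt{\ln(k+1)})$ in every norm. By Theorem 2, $\ell_1$ attains this order with the standard budget.
- By the Blaschke–Santaló inequality and its reverse (Bourgain & Milman, 1987), $\omega_n(K)$ is comparable to the largest volume ratio of a subspace of the dual space of dimension at most $n$. Uniform boundedness of these ratios characterizes weak cotype 2 (Milman & Pisier, 1986). Hence the gain is uniformly bounded for a family of norms exactly when their duals have uniformly bounded weak cotype 2 constants. The spectral norm is an example, since its dual has cotype 2 (Tomczak-Jaegermann, 1974).

## 4 Prediction and Certification in Practice

Theorem 1 keeps the voting rule and needs only a lower bound on $p_l(\mathbf x)$. The prediction procedure and the Clopper–Pearson bound of Jia et al. (2020) use only label counts, so they apply unchanged. The radius is then found by solving (4), which is quadratic in $\sqrt u$. Appendix C gives an explicit noise for $\ell_1$, a mixture of a Laplace and a Gaussian distribution.

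The gains we prove are asymptotic in $k$. We ran no experiments, and we do not claim better certified accuracy at small list sizes such as $k=5$.

## 5 Related Work

### 5.1 Randomized smoothing

Cohen et al. (2019) obtained the tight top-1 certificate for Gaussian noise. Jia et al. (2020) extended it to top-$k$ predictions, and Jia et al. (2022) treated $\ell_0$ perturbations. Their tightness results fix both the noise and the rule.

Lecuyer et al. (2019) used Laplace noise against $\ell_1$ perturbations. Their probability bound immediately gives a top-$k$ radius of order $\sigma\ln k$. For $q=1$, our contribution is therefore the better constant and the matching impossibility result. Yang et al. (2020) advocated uniform noise for top-1 $\ell_1$ certification. They, Blum et al. (2020), and Kumar et al. (2020) proved the $d^{1/q-1/2}$ barrier for top-1 predictions. The argument of Yang et al. uses the cotype of the norm itself, whereas Theorem 3 involves the dual norm. To our knowledge, the optimal dependence on $k$ had not been determined.

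### 5.2 Optimal noise in privacy and coding

A top-$k$ certificate resembles differential privacy with $\varepsilon\approx\ln k$. For small $\varepsilon$, Edmonds et al. (2020) and Nikolov & Tang (2023) showed that Gaussian noise is nearly optimal among additive and unbiased mechanisms, respectively. The case $k=1$ of Theorem 3(a) is analogous, and we take $\Gamma$ from the latter paper. Wei et al. (2026) proved an asymptotic optimality result for Gaussian noise under $\ell_2$ sensitivity at fixed $\varepsilon$. Volume packing and enclosing ellipsoids appear in Hardt & Talwar (2010) and Nikolov et al. (2013). Alghamdi et al. (2022) minimized $\sup_{|t|\le1}D(\mu\|\mu_t)$, a relative of (3), and removed input dependence by averaging over translations, as we do.

The inner supremum in (3) is the capacity per unit cost of Verdú (1990). Our random codes follow the approach used for arbitrarily varying channels (Hughes & Narayan, 1987; Csiszár & Narayan, 1988).

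## 6 Conclusion

We determined how far the Gaussian top-$k$ certificate can be improved at a fixed confidence and noise budget. Its leading term is optimal in $\ell_q$ for $q\ge2$. For $q<2$, the optimal growth is $(\ln k)^{1/q}$, with the constant given by (3). In general, a volume ratio controls the gain. Questions that remain include 1) the numerical value of $\kappa_1$, 2) the best noise for a given small $k$, and 3) the best noise for certificates that also use the probabilities of competing labels.

## A Proof of Theorem 1

By scaling, assume $\sigma=1$. Let $P$ and $Q$ be the laws of $\mathbf x+\epsilon$ and $\mathbf x+\delta+\epsilon$. Under $P$, the log-likelihood ratio is

$$L=\ln\frac{dP}{dQ}(\mathbf x+\epsilon)=\sum_{i=1}^d\big(V(\epsilon_i-\delta_i)-V(\epsilon_i)\big).$$

For $X\sim\mu$, the variable $V(X+t)-V(X)$ has mean $D(\mu_t\|\mu)\le\kappa|t|^q$. It is bounded by $\Lambda|t|$ and is a $2\Lambda$-Lipschitz function of $X$. Its variance is therefore at most $\Lambda^2\min(t^2,4)\le2\Lambda^2|t|^q$. Summing over coordinates gives $\mathbb EL\le\kappa u$ and $\operatorname{Var}L\le2\Lambda^2u$.

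Let $\tau$ be the left side of (4). Chebyshev's inequality gives $P(L>\tau)\le p/2$. Hence

$$p_l(\mathbf x+\delta)\ge Q(f=l,\ L\le\tau)\ge e^{-\tau}P(f=l,\ L\le\tau)\ge\frac p2e^{-\tau}>\frac1{k+1}.$$

A label with probability above $1/(k+1)$ is in the top $k$, however ties are broken. ∎

## B Proof of Theorem 2

We set $\sigma=1$ and begin with three lemmas.

**Lemma 1.** *Suppose there are a base classifier, a point $\mathbf y$, and points $\mathbf x_1,\dots,\mathbf x_{k+1}$ with $\|\mathbf x_l-\mathbf y\|\le r$ and $p_l(\mathbf x_l)\ge p$ for all $l$. Then no rule certifies a radius larger than $r$ with this noise.*

*Proof.* Such a rule would have to return all $k+1$ labels at $\mathbf y$. ∎

**Lemma 2.** *Let $(\Delta_j,S_j)$, $j=1,\dots,2k+2$, be i.i.d. pairs taking finitely many values, where $\|\Delta_j\|\le r$ and $S_j:\mathbb R^d\to\mathbb R$ is measurable. Let $E_j(\mathbf e)$ be the event that*

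$$S_i(\Delta_j+\mathbf e)\ge S_j(\Delta_j+\mathbf e)\quad\text{for some }i\ne j.$$

*Suppose $\Pr(E_1(\mathbf e))\le\beta/4$ for every fixed $\mathbf e$ with $\|\mathbf e\|_2\le\sqrt d$. Then no admissible noise, even an input-dependent one, certifies a radius larger than $r$ with any rule.*

*Proof.* Call the list of pairs the code. Let $\mathbf Y$ be uniform on a large cube and independent of the code. Define $f(\mathbf z)=\arg\max_jS_j(\mathbf z-\mathbf Y)$, breaking ties by index. Let $\epsilon_j$ be noise drawn at the input $\mathbf Y+\Delta_j$. Say that $j$ *fails* if $\|\epsilon_j\|_2\le\sqrt d$ and $E_j(\epsilon_j)$ occurs. This event depends only on the code and $\epsilon_j$.

If the noise were drawn at $\mathbf Y$ instead, it would be independent of the code, and $j$ would fail with probability at most $\beta/4$. For a large enough cube, the law of $\mathbf Y+\Delta_j$ given the code is within total variation distance $\beta/4$ of the law of $\mathbf Y$. So $j$ fails with probability at most $\beta/2$.

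Fix $\mathbf Y$ and the code so that the conditional failure probabilities average at most $\beta/2$ over $j$. At least $k+1$ indices then fail with probability at most $\beta$. By (2), each of them has $p_j(\mathbf Y+\Delta_j)\ge1-2\beta=p$. Merge the other labels into one of these and apply Lemma 1. ∎

**Lemma 3.** *Let $0<\kappa<\kappa_q$. There are nonzero reals $t_1,\dots,t_J$ and bounded continuous functions $h_1,\dots,h_J$ such that, for every $\mu\in\mathcal M$,*

$$\sum_{a=1}^J\Big(\int h_a(x+t_a)\,d\mu(x)-\ln\int e^{h_a}\,d\mu\Big)\ge\kappa\sum_{a=1}^J|t_a|^q.\tag{5}$$

*Proof.* The set $\mathcal M$ is convex and weakly compact. For $t\ne0$ and bounded continuous $h$, define

$$F_{t,h}(\mu)=\int h\,d\mu_t-\ln\int e^h\,d\mu-\kappa|t|^q.$$

This function is bounded, continuous and convex on $\mathcal M$. The Donsker–Varadhan formula says that $\sup_hF_{t,h}(\mu)=D(\mu_t\|\mu)-\kappa|t|^q$. By (3), the open sets $\{F_{t,h}>0\}$ therefore cover $\mathcal M$.

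A finite subcover gives $F_1,\dots,F_N$ with $\min_\mu\max_iF_i(\mu)>0$. By the minimax theorem, some convex combination of the $F_i$ has a positive minimum on $\mathcal M$. Since the $F_i$ are bounded, its weights can be taken rational. Clearing denominators and repeating each pair $(t,h)$ accordingly gives (5). ∎

We now prove the theorem. Fix a small $\eta>0$, which tends to zero at the end of each argument.

**Achieving the radius for $q<2$:** Choose $\mu\in\mathcal M$ whose supremum in (3) is at most $\kappa_q+\eta$. Let $X\sim\mu$, and let $Z$ be independent with density $e^{-|z|}/2$. Put

$$X'=\lambda(X+\eta Z),\qquad\lambda=(1+3\eta^2)^{-1/2}.$$

The log-density of $X'$ is $1/(\lambda\eta)$-Lipschitz. By data processing, $X'$ satisfies the divergence condition of Theorem 1 with $\kappa=(\kappa_q+\eta)\lambda^{-q}$. Since $\mathbb EX'^2<1$, the law of large numbers makes the i.i.d. noise admissible for large $d$. Theorem 1 then certifies radius $(1-o(1))(\ln k/\kappa)^{1/q}$.

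**Achieving the radius for $q\ge2$:** The noise $\mathcal N(0,(1-\eta)^2I)$ is admissible for large $d$. Apply (1) and $\|\delta\|_2\le d^{1/2-1/q}\|\delta\|_q$.

**Bounding the radius for $q<2$:** Fix $0<\kappa<\kappa_q$ and apply Lemma 3. Put

$$U=\sum_{a\le J}|t_a|^q,\qquad H=\max_a\|h_a\|_\infty,\qquad b=\Big\lceil\frac{(1+\eta)\ln k}{\kappa U}\Big\rceil.$$

Repeat the list $b$ times to obtain pairs $(t_a,h_a)$ for $a\le s=bJ$. Note that $s=\Theta(\ln k)=o(d)$.

Draw coordinates $I_1,\dots,I_s$ uniformly without replacement. Let $\Delta$ have entry $t_a$ at $I_a$ and zeros elsewhere, and let $S(\mathbf z)=\sum_ah_a(z_{I_a})$. Then $\|\Delta\|_q^q=bU$. We verify the hypothesis of Lemma 2 for independent copies of $(\Delta,S)$.

Fix $\mathbf e$ with $\|\mathbf e\|_2\le\sqrt d$. The empirical distribution $\nu$ of its coordinates lies in $\mathcal M$. The correct score $S_1(\Delta_1+\mathbf e)=\sum_ah_a(e_{I_a}+t_a)$ has mean

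$$A=\sum_{a\le s}\int h_a(x+t_a)\,d\nu(x).$$

Each summand has variance at most $H^2$, and two distinct summands have covariance at most $H^2/(d-1)$. The total variance is thus at most $2sH^2$. So the correct score is at least $A-s^{2/3}$ with probability $1-o(1)$.

Now condition on $(\Delta_1,S_1)$ and put $\mathbf z=\Delta_1+\mathbf e$. This vector differs from $\mathbf e$ in $s$ coordinates. Let $I'_1,\dots,I'_s$ be the coordinates drawn for an index $j\ne1$. Given $I'_1,\dots,I'_{a-1}$, the law of $z_{I'_a}$ is within total variation distance $2s/d$ of $\nu$. Therefore

$$\mathbb E\big[e^{h_a(z_{I'_a})}\mid I'_1,\dots,I'_{a-1}\big]\le\Big(1+\frac{2e^{2H}s}{d}\Big)\int e^{h_a}\,d\nu.$$

Multiplying these bounds and using (5), we get

$$\mathbb E\,e^{S_j(\mathbf z)}\le\exp\big(A-\kappa bU+2e^{2H}s^2/d\big).$$

Both $s^2/d$ and $s^{2/3}$ are $o(\ln k)$. Markov's inequality thus gives

$$\Pr\big(S_j(\mathbf z)\ge A-s^{2/3}\big)\le k^{-1-\eta+o(1)}.$$

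A union bound over $j$ shows that $\Pr(E_1(\mathbf e))=o(1)$, uniformly in $\mathbf e$. Lemma 2 yields

$$R_k(K)^q\le bU\le(1+\eta)\frac{\ln k}{\kappa}+U.$$

Since $U$ does not depend on $k$, and $\kappa<\kappa_q$ was arbitrary, the bound follows.

**Bounding the radius for $q\ge2$:** Put $\lambda^2=2(1+\eta)\ln k$. Let $\Delta$ be uniform on $\{\pm\lambda/\sqrt d\}^d$ and let $S(\mathbf z)=\langle\Delta,\mathbf z\rangle$. Then $\|\Delta\|_q=\lambda d^{1/q-1/2}$.

Fix $\mathbf e$ with $\|\mathbf e\|_2\le\sqrt d$. The correct score has mean $\lambda^2$ and variance at most $\lambda^2$. It is therefore at least $\lambda^2-\lambda^{3/2}$ with probability $1-o(1)$. Since $\|\Delta_1+\mathbf e\|_2\le\sqrt d+\lambda$, Hoeffding's inequality shows that each other score reaches this level with probability at most

$$\exp\Big(-\frac{(\lambda^2-\lambda^{3/2})^2\,d}{2\lambda^2(\sqrt d+\lambda)^2}\Big)=k^{-1-\eta+o(1)}.$$

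A union bound and Lemma 2 give $R_k(K)\le\lambda d^{1/q-1/2}$. ∎

## C Proof of Proposition 1

**Finiteness:** Let $X$ have law $\mu$ with density proportional to $e^{-|x|^q}$. For $1\le q\le2$ we have $|x+t|^q+|x-t|^q\le2|x|^q+2|t|^q$. By symmetry,

$$D(\mu_t\|\mu)=\mathbb E|X+t|^q-\mathbb E|X|^q\le|t|^q.$$

Rescaling to unit variance shows that $\kappa_q<\infty$.

**Lower bound:** Given $\mu\in\mathcal M$, put $\nu=(\mu+\mu_3)/2$. Write $d\mu_3=(1+\phi)\,d\nu$ and $d\mu=(1-\phi)\,d\nu$. Then $\int\phi\,d\nu=0$ and $\int x\phi\,d\nu=3/2$, and $\nu$ has variance at most $13/4$. Cauchy–Schwarz gives $\int\phi^2d\nu\ge9/13$.

The function $\phi\operatorname{artanh}\phi=\sum_{j\ge1}\phi^{2j}/(2j-1)$ is convex and increasing in $\phi^2$. Since $D(\mu_{-3}\|\mu)=D(\mu\|\mu_3)$, Jensen's inequality gives

$$\frac{D(\mu_3\|\mu)+D(\mu_{-3}\|\mu)}2=\int2\phi\operatorname{artanh}\phi\,d\nu\ge\frac6{\sqrt{13}}\operatorname{artanh}\frac3{\sqrt{13}}>1.98.$$

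Thus $\kappa_q\ge1.98/3^q$.

**Upper bound for $q=1$:** Let $X$ have law

$$\mu=\tfrac35\,\mathrm{Laplace}(0,1)+\tfrac25\,\mathcal N(0,\tfrac35).$$

Its variance is $36/25$. We show that $D(\mu_t\|\mu)\le|t|$. The law of $5X/6$ then witnesses $\kappa_1\le6/5$. By symmetry, assume $t\ge0$.

For $t\le3/2$, joint convexity of $D$ gives

$$D(\mu_t\|\mu)\le\tfrac35(t+e^{-t}-1)+\tfrac13t^2\le\tfrac{19}{30}t^2\le t.$$

For $t\ge3/2$, we use three facts:

- The density of $\mu$ is at least $\frac3{10}e^{-|x|}$.
- By concavity, the differential entropy of $\mu$ is at least $\frac35(1+\ln2)+\frac15\ln\frac{6\pi e}5>1.48$.
- Since $(x-t)_+\le x_+^2/(4t)$, symmetry gives $\mathbb E|X+t|-t=2\mathbb E(X-t)_+\le\mathbb EX^2/(4t)\le0.24$.

Together they give $D(\mu_t\|\mu)\le\ln\frac{10}3+t+0.24-1.48<t$. ∎

## D Proof of Theorem 3

We scale so that $\sigma\sqrt d=1$. By the AM–GM inequality, every symmetric convex body $W\subset\mathbb R^m$ satisfies

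$$\Gamma(W)\ge\sqrt m\,\operatorname{erad}(W).\tag{6}$$

Since $p>1/2$, the ratio $\rho_k/\sqrt{n_k}$ lies between two positive constants depending only on $p$.

**Lemma 4.** *We have $\sqrt\beta\,\rho_k\le\Gamma(K)\,R_k^{\rm Gauss}(K)\le\sqrt8\,\rho_k$.*

*Proof.* By Jia et al. (2020), voting with $\mathcal N(0,I)$ protects every $\delta$ with $\|\delta\|_2<\rho_k$. For each $\delta$ with $\|\delta\|_2>\rho_k$, it fails for some base classifier; this is their Theorem 2 with $k$ competing labels of probability $(1-p)/k$. After a change of variables, voting with $G\sim\mathcal N(0,\Sigma)$ certifies radius $r$ exactly when $rK\subseteq\rho_k\Sigma^{1/2}B$.

If $\operatorname{tr}\Sigma\le\beta$, then $G$ is admissible by Markov's inequality. Conversely, $\mathbb E\|G\|_2^4\le3(\operatorname{tr}\Sigma)^2$, so the Paley–Zygmund inequality gives

$$\Pr\big(\|G\|_2^2>\operatorname{tr}\Sigma/8\big)\ge49/192>\beta.$$

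Admissibility therefore forces $\operatorname{tr}\Sigma\le8$. The claim follows from the definition of $\Gamma$. ∎

**Lemma 5.** *Let $W\subset\mathbb R^m$ be a symmetric convex body. Starting from $F_0=\{0\}$, choose $\mathbf v_j\in W$ farthest from $F_{j-1}$. Let $w_j$ be its distance from $F_{j-1}$, and put $F_j=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j)$. Let $P_j$ be the orthogonal projection onto $F_j$. Then, for $1\le j\le m$,*

$$W\subseteq F_{j-1}+w_jB\qquad\text{and}\qquad w_j\le\operatorname{ovr}(P_jW)\operatorname{vrad}(P_jW).$$

*Proof.* The inclusion holds by definition, as does $w_1\ge w_2\ge\cdots$. The body $P_jW$ contains $\mathbf v_1,\dots,\mathbf v_j$. If $P_jW\subseteq AB$ within $F_j$, Hadamard's inequality gives

$$w_j^j\le w_1\cdots w_j=|\det(\mathbf v_1,\dots,\mathbf v_j)|\le|\det A|.$$

Hence $w_j\le\operatorname{erad}(P_jW)$. ∎

We also use the existence of regular M-ellipsoids. Here $N(U,V)$ is the least number of translates of $V$ that cover $U$.

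**Lemma 6 (Pisier, 1989, Chapter 7).** *There is a universal constant $C_0\ge1$ such that every symmetric convex body in $\mathbb R^m$ has an invertible linear image $W$ with*

$$\max\{N(W,tB),\,N(B,tW)\}\le e^{C_0m/t}\quad\text{for all }t\ge1.$$

### D.1 Proof of part (a)

Put $n=n_k\le d$. Suppose an admissible noise $\epsilon$ and some rule certify a radius larger than $r>0$. Define

$$\Sigma=\mathbb E\big[\epsilon\epsilon^T\,\mathbb I(\|\epsilon\|_2\le1)\big]+I/d,\qquad W=\Sigma^{-1/2}(rK).$$

Note that $\operatorname{tr}\Sigma\le2$.

**Bounding the projections of $W$:** Let $P$ be an orthogonal projection of rank $n$, and put $\tau=\sqrt{n/\beta}$. By the choice of $\Sigma$,

$$\mathbb E\big[\|P\Sigma^{-1/2}\epsilon\|_2^2\,\mathbb I(\|\epsilon\|_2\le1)\big]\le n.$$

Markov's inequality and (2) give $\Pr(\|P\Sigma^{-1/2}\epsilon\|_2\le\tau)\ge1-2\beta=p$.

Suppose $PW$ had $k+1$ points at pairwise distances above $2\tau$. Let $f(\mathbf z)$ be the index of the one nearest to $P\Sigma^{-1/2}\mathbf z$. Preimages of these points in $rK$ would then contradict Lemma 1. So a maximal separated set has at most $k$ points, and $k$ balls of radius $2\tau$ cover $PW$. It follows that

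$$\operatorname{vrad}(PW)\le2\tau k^{1/n}\le2e\tau.$$

**Enclosing $K$ in an ellipsoid:** Since $P_nW$ is an $n$-dimensional linear image of $K$, Lemma 5 gives

$$w_n\le\lambda:=2e\,\omega_n(K)\sqrt{n/\beta}.$$

Hence $rK\subseteq F+\lambda\Sigma^{1/2}B$, where $F=\Sigma^{1/2}F_{n-1}$ has dimension below $n$. Let $Q$ be the orthogonal projection onto $F$. Then

$$rK\subseteq r\operatorname{rad}(K)\,QB+\lambda(I-Q)\Sigma^{1/2}B.$$

Comparing support functions shows that $A_1B+A_2B\subseteq\sqrt2\,(A_1A_1^T+A_2A_2^T)^{1/2}B$ for all matrices $A_1,A_2$. Therefore

$$r^2\Gamma(K)^2\le2nr^2\operatorname{rad}(K)^2+4\lambda^2\le\tfrac12r^2\Gamma(K)^2+4\lambda^2,$$

where the last step uses that $(K,k)$ is high-dimensional. So $r\le\sqrt8\,\lambda/\Gamma(K)$, and Lemma 4 proves (a). ∎

### D.2 Proof of part (b)

Put $n=n_k$ and $\omega=\omega_n(K)$. Choose $W=SK\subset\mathbb R^m$ with $m\le n$ and $\operatorname{ovr}(W)\ge\omega/2$. John's theorem gives $\omega\le2\sqrt m$. Let $m_0$ be a sufficiently large constant depending only on $p$.

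If $m<m_0$, then $\omega$ is bounded. Take $k'=1$, and choose $T$ so that the smallest ellipsoid containing $TK$ is $B$. By (6), the effective dimension of $TK$ is $d\ge4$. The claim follows from $R_1^{\rm vote}\ge R_1^{\rm Gauss}$. From now on, assume $m\ge m_0$.

**Finding a projection of large effective dimension:** We may assume that $W$ is in the position of Lemma 6. Put $A=e^{C_0}$. The bound on $N(B,W)$ gives $\operatorname{vrad}(W)\ge1/A$, so

$$\operatorname{erad}(W)\ge\omega/(2A).\tag{7}$$

Apply Lemma 5 to $W$. Covering $W$ with balls of radius $m/j$ and projecting gives $\operatorname{vrad}(P_jW)\le Am/j$. Also $\operatorname{ovr}(P_jW)\le\omega$. Hence

$$w_j\le A\omega m/j.\tag{8}$$

Let $s=\lfloor m/2\rfloor$ and $m'=m-s$. Let $W'\subset\mathbb R^{m'}$ be the projection of $W$ onto $F_s^\perp$. Then $\operatorname{rad}(W')=w_{s+1}\le2A\omega$. We claim that, for a universal $c_1>0$,

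$$\Gamma(W')\ge c_1\omega\sqrt m.\tag{9}$$

Use orthonormal coordinates in which each $F_j$ is spanned by the first $j$ axes. Every $\mathbf x\in W$ satisfies $\sum_{i\ge j}x_i^2\le w_j^2$. Multiplying by $j^2$, summing over $j\le m$, and using (8), we obtain

$$\sum_{i=1}^m\frac{i^3}3x_i^2\le A^2\omega^2m^3.$$

So the first $s$ coordinates lie in an ellipsoid with semi-axes $\sqrt3A\omega(m/i)^{3/2}$. Since $m^s/s!\le e^m$, the product of these semi-axes is at most $(\sqrt3A\omega)^se^{3m/2}$. The other coordinates lie in an ellipsoid whose semi-axes have product $\operatorname{erad}(W')^{m'}$.

The Cartesian product of two ellipsoids lies in $\sqrt2$ times the ellipsoid with their combined semi-axes. By (7),

$$\Big(\frac\omega{2A}\Big)^m\le2^{m/2}e^{3m/2}(\sqrt3A\omega)^s\operatorname{erad}(W')^{m'}.$$

As $m'\ge m/2$, the quantity $\operatorname{erad}(W')$ is at least a universal multiple of $\omega$. Now (6) gives (9).

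**Choosing $T$ and $k'$:** Complete the surjection that takes $K$ to $W'$ to an invertible map $T$. Scale the additional coordinates down so that

$$TK\subseteq W'\times d^{-1/2}B.$$

Since $W'$ is a coordinate projection of $TK$, we have $\Gamma(TK)\ge c_1\omega\sqrt m$. Also $\operatorname{rad}(TK)\le2A\omega+1\le3A\omega$. The effective dimension of $TK$ is therefore at least $c_2m$ for a universal $c_2\in(0,1]$. Put

$$n'=\lfloor c_2m/4\rfloor,\qquad k'=\lfloor e^{n'}\rfloor-1.$$

For $m\ge m_0$ we have $c_2m/8\le n'\le n-1$, so $1\le k'\le k$. Since $n_{k'}\le n'$, the pair $(TK,k')$ is high-dimensional. By Lemma 4,

$$R_{k'}^{\rm Gauss}(TK)\le\frac{\sqrt8\,\rho_{k'}}{c_1\omega\sqrt m}=O(1/\omega).\tag{10}$$

**Constructing the noise:** Let $t=4C_0m/n'$, so that $1\le t\le32C_0/c_2$. Projecting the cover in Lemma 6, we cover $W'$ by $M\le e^{n'/4}$ balls of radius $t$. We may assume each ball meets $W'$. Their centers $\mathbf y_1,\dots,\mathbf y_M$ then have norm at most $2A\omega+t=O(\sqrt m)$.

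Let $G$ be a centered Gaussian vector with independent coordinates. The first $m'$ have variance $t^2/n'$ and the others have variance $1/d$. Independently, let $J=0$ with probability $1-1/m$, and otherwise let $J$ be uniform among the points $(\mathbf y_i,0)$. The noise $\epsilon=G-J$ satisfies

$$\mathbb E\|\epsilon\|_2^2\le\frac{mt^2}{n'}+1+\frac{(2A\omega+t)^2}m\le C_1$$

for a universal constant $C_1$.

**Certifying the noise:** Suppose $p_l(\mathbf x)\ge p$. Then $\Pr(f(\mathbf x+G)=l)\ge p-1/m\ge1/2$. Given $\delta\in TK$, choose $\mathbf y_i$ within distance $t$ of its first $m'$ coordinates. The vector $\delta-(\mathbf y_i,0)$ has Mahalanobis length at most $\sqrt{n'+1}$ with respect to $G$.

By the Neyman–Pearson lemma, a Gaussian shift of Mahalanobis length $a$ leaves probability at least $\Phi(-a)$ on any set of probability at least $1/2$. Keeping only the event $J=(\mathbf y_i,0)$, we obtain

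$$p_l(\mathbf x+\delta)\ge\frac{e^{-n'/4}}{m}\,\Phi\big(-\sqrt{n'+1}\big)=e^{-(3/4+o(1))n'}\quad\text{as }m\to\infty.$$

For $m\ge m_0$, this exceeds $1/(k'+1)=1/\lfloor e^{n'}\rfloor$. So voting with $\epsilon$ certifies radius 1.

Multiplying the noise by $\sqrt{\beta/C_1}$ makes it admissible, by Markov's inequality. Hence $R_{k'}^{\rm vote}(TK)\ge\sqrt{\beta/C_1}$. Together with (10), this proves (b). ∎
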